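# Generalized AKM with Persistent Controls: The Cost of Flexibility When Firm Inputs Barely Move

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firm inputs differ widely across firms and change little within them, yet only the changes separate a control function from the firm effects. We ask what flexibility costs in this situation. We study a two-period AKM model with $n$ observations, independent heteroskedastic errors, and a well-connected network with stayers and no unusually large firm. Wages depend on an unknown smooth function of $d$ firm inputs, which take time-reversible steps of size $\tau$, independently across firms. With a spline basis, the $\ell$th least informative direction of this function contributes noise of variance order $1/n+\ell^{-2/d}/(n\tau^2)$, so the worst order of collinearity is already present with linear controls. Under a diffusion limit for the inputs and negligible approximation bias, leave-out worker variance keeps the root-$n$ rate and sorting is asymptotically normal at rate $\tau\sqrt n$. Firm variance has a critical dimension of four. If $n\tau^2$ has a finite positive limit while the basis grows, its error converges to a non-Gaussian law when $d\le3$. When $d\ge4$, the error diverges and is Gaussian after rescaling. We also find the minimax rate for firm variance in this model for every Hölder smoothness, dimension, and step size, up to a logarithmic factor in one term.

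*JEL codes:* C14, C23, C55, J31

## 1. Introduction

How flexibly can wages be adjusted for firm characteristics that hardly change? The decomposition of Abowd, Kramarz, and Margolis (1999) splits wage dispersion into worker effects, firm effects, and sorting. Kline, Saggio, and Sølvsten (2020), hereafter KSS, estimate these components without bias when controls enter linearly. Del Prato, Korobka, and Zacchia (2026), hereafter DKZ, allow an unknown smooth control function and approximate it with a growing basis.

The application in DKZ controls for employment, fixed assets, and intermediate inputs. Only 7.9%, 17.8%, and 9.8% of the variance of these variables is within firms. A function of constant inputs is indistinguishable from a firm effect, so the decomposition rests on these small movements. One would expect a large basis to make the collinearity much worse. Yet the estimates of firm variance in DKZ move little as the number of control columns rises from 10 to 3,004.

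We study this tension by letting inputs move by at most $\tau$ between two periods, where $\tau$ may shrink with the sample. The mobility network is well connected, so any weak identification comes from the controls. With linear controls, the effective sample size is $N=n\tau^2$. The question is how much more is lost with $k$ basis functions of $d$ inputs.

Our first result shows that nonlinear terms are better identified than linear ones. A function that oscillates faster changes more over a short step, so a larger share of its variation is within firms. For splines, the eigenvalues governing the firm-variance estimator are of order $1/n+\ell^{-2/d}/N$. The noise that remains after the leave-out correction depends on the sum of their squares, and $\sum_\ell\ell^{-4/d}$ converges exactly when $d\le3$.

The second result gives limiting distributions when the inputs have a diffusion limit and approximation bias is negligible. Worker variance is estimated at rate $\sqrt n$ and sorting at rate $\sqrt N$. For firm variance with $d\le3$, the basis may be far larger than the effective sample size. The estimator is normal at rate $\sqrt N$ if $N$ diverges. If $N$ has a finite positive limit, the error has a non-Gaussian limit involving the Wick square of a Gaussian free field. With four or more inputs, that last limit ceases to exist.

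The third result covers all estimators of firm variance. We determine the minimax rate, up to a logarithmic factor in one term. That term depends on the number of firms and does not fall when workers are added. It arises because a smooth function can be flat along every observed input change and still differ across firms.

The contribution is to link the accuracy of the decomposition to the dynamics of the controls, much as Jochmans and Weidner (2019) link it to the mobility network. Hahn, Ham, and Moon (2011) use shrinking within variation in linear panels, and Halkiewicz (2026) studies inference on a slope with little residual variation. Graham and Powell (2012) and Sasaki and Ura (2021) treat slow movers in random coefficient models. Henderson, Carroll, and Li (2008) estimate a nonparametric function with fixed effects under a fixed covariate law. To our knowledge, variance components with a growing basis in persistent covariates have not been studied.

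Several ingredients have precedents. Hall and Yatchew (2007) show that derivative data improve nonparametric rates. Our limiting eigenproblem is that of the nonlinear principal components of Chen, Hansen, and Scheinkman (2009), and Wick squares are classical (Janson 1997). One term of our minimax rate follows the usual tradeoff for quadratic functionals (Bickel and Ritov 1988; Butucea and Meziani 2011), here with a negative degree of ill-posedness.

*Roadmap.* Section 2 presents the model. Section 3 derives the eigenvalues, Section 4 the limiting distributions, and Section 5 the minimax rate. Proofs are in the Appendix.

## 2. Setup

### 2.1. Model and parameters of interest

Worker $g$ is employed in period $t\in\{1,2\}$ at firm $j(g,t)\in\{1,\dots,J\}$ and earns

$$
y_{gt}=\alpha_g+\psi_{j(g,t)}+f(z_{j(g,t),t})+e_{gt},
$$

where $z_{jt}\in[0,1]^d$ holds the inputs of firm $j$. We index the $n$ observations by $i=(g,t)$. Firm $j$ has $n_j$ of them, and $\pi_j:=n_j/n$. A stayer is a worker with the same employer in both periods. The matrix $X$ of worker and firm indicators is non-random. Let $P_X$ project on its column space, and let $M_X:=I-P_X$.

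Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the sample covariance and standard deviation across observations. Inside these symbols, a function $u$ stands for the firm-level variable $u(z_{j1})$. The parameters of interest are

$$
\sigma_\alpha^2:=\|\alpha\|_n^2,\qquad \sigma_\psi^2:=\|\psi\|_n^2,\qquad \sigma_{\alpha\psi}:=\langle\alpha,\psi\rangle_n .
$$

Limits are taken as $J\to\infty$, with $d$ and the smoothness $s>0$ fixed. The positive constants $c$ and $C$ do not vary along the sequence, and $a\asymp b$ means $cb\le a\le Cb$.

**Assumption 1 (Network).** (i) Each firm has $n_j\le Cn/J$ and at least $\max\{2,cn_j\}$ stayers; (ii) $\max_iP_{X,ii}\le1-c$; (iii) $n\|a\|_n^2\le C\sum_g(a_{j(g,2)}-a_{j(g,1)})^2$ for all $a\in\mathbb R^J$.

Part (iii) is a spectral gap for the mover graph. Average firm size $n/J$ may be bounded or may diverge.

**Assumption 2 (Persistent inputs).** The pairs $(z_{j1},z_{j2})$ are i.i.d. with density $q(z,z')=q(z',z)$ on $[0,1]^{2d}$. For some $\tau=\tau_J\in(0,1]$, $q\asymp\tau^{-d}$ where $|z-z'|_\infty\le\tau$, and $q=0$ elsewhere.

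The marginal density is then of order one, and the within-firm variance share of each input is of order $\tau^2$. We call $N:=n\tau^2$ the *effective sample size*.

Let $\mathcal H^s$ be the unit Hölder ball. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by one, and those of the top order are $(s-\lceil s\rceil+1)$-Hölder with constant one.

**Assumption 3 (Data-generating process).** Conditional on the inputs, $\alpha$, $\psi$, and $f$ are fixed, with $|\alpha_g|\le1$, $|\psi_j|\le1$, and $f\in\mathcal H^s$. The errors are independent with mean zero, variances $\sigma_i^2\ge c$, and $\mathbb E[e_i^4]\le C$. The constants allow standard normal errors.

As in DKZ, the parameters may be related to the realized inputs in any way.

Let $\mathcal G_h$ be the tensor-product splines of a fixed degree, at least $\max\{s,2\}$, with simple knots at multiples of $h$. Knot spacings are always powers of $1/2$, and $k:=\dim\mathcal G_h\asymp h^{-d}$. Regress $y$ jointly on $X$ and a basis of $\mathcal G_h$, and let $M$ be the residual projection. Each plug-in component has the form $y'By$ with $B$ symmetric. The Generalized AKM estimator of DKZ is

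$$
y'By-\sum_iB_{ii}\,\frac{y_i(My)_i}{M_{ii}} .
$$

We denote its three versions by $\hat\sigma_\alpha^2$, $\hat\sigma_\psi^2$, and $\hat\sigma_{\alpha\psi}$.

### 2.2. Example

**Example 1 (Reflected steps).** Place the firms on a bounded-degree expander graph. Put the same number of movers, at least two, on each edge, and that many stayers in each firm. Draw $z_{j1}$ uniformly. Obtain $z_{j2}$ by adding a uniform draw from $[-\tau,\tau]^d$ and reflecting at the boundary of the cube. Assumptions 1 and 2 hold.

### 2.3. Why existing results do not directly apply

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B$ for firm variance. The nonzero ones are those of the matrix $\tilde A$ in DKZ. Their limit theory requires either fixed rank or $\lambda_1^2/\sum_\ell\lambda_\ell^2\to0$. KSS also allow a fixed number of dominant eigenvalues. Neither paper derives the eigenvalues from the behavior of the controls. The next section shows that when $d\le3$ and $N$ is bounded, no fixed number of them accounts for the non-Gaussian part.

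## 3. Spectral properties

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $c_0>0$ such that, if $k\log J\le c_0J$, then with probability tending to one the joint regression determines the effects up to constants, and*

$$
\lambda_\ell\asymp\frac1n+\frac{\ell^{-2/d}}{N}\quad(1\le\ell<k),\qquad\lambda_\ell\le\frac Cn\quad(\ell\ge k).
$$

The same proof gives $d$ eigenvalues of order $1/N$ when the controls are linear. Flexibility therefore leaves the order of the largest eigenvalue unchanged. Its cumulative cost is measured by

$$
S_k:=\sum_{\ell<k}\ell^{-4/d}\asymp
\begin{cases}1,&d\le3,\\ \log k,&d=4,\\ k^{1-4/d},&d\ge5,\end{cases}
$$

since $\sum_{\ell<k}\lambda_\ell^2\asymp S_k/N^2+k/n^2$. If every basis function were as collinear with the firm effects as the inputs themselves, $S_k$ would be replaced by $k$.

## 4. Limiting distributions

Exact limits require the design to settle down. Let $\mathbf 1_{j2}$ indicate the second-period observations of firm $j$. Define $v_j:=M_X\mathbf 1_{j2}$ and $w:=\sum_j\|v_j\|^2$.

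**Assumption 4 (Diffusion limit).**

(i) $\tau\to0$, and the marginal law $P$ of the inputs is fixed. The mean-zero functions in $L^2(P)$ have an orthonormal basis $\varphi_1,\varphi_2,\ldots\in C^2([0,1]^d)$, and there are $0<\kappa_1\le\kappa_2\le\cdots$ such that, for each $\ell$,

$$
2\tau^{-2}\,\mathbb E[\varphi_\ell(z_{j1})-\varphi_\ell(z_{j2})\mid z_{j1}=\cdot\,]\to\kappa_\ell\varphi_\ell\quad\text{in }L^2(P).
$$

(ii) The variances $\sigma_i^2$ do not depend on the inputs, and $nw^{-2}\sum_{j,i}v_{ji}^2\sigma_i^2\to\omega^2$.

(iii) For each $\ell$, $\langle\psi,\varphi_\ell\rangle_n\overset p\to m_\ell$ and $\langle\alpha,\varphi_\ell\rangle_n\overset p\to m_\ell^\alpha$ for some constants $m_\ell$ and $m_\ell^\alpha$.

Part (i) is convergence of the generator of the input process. In Example 1, the $\varphi$'s are the normalized products $\prod_a\cos(\pi p_az_a)$ for nonzero vectors $p$ of nonnegative integers, and $\kappa=\pi^2|p|^2/3$. The sequence in part (ii) is always of order one. If $(\psi_j,z_{j1})$ are i.i.d. with $\mathbb E[\psi_j\mid z_{j1}]=m(z_{j1})$ for a fixed function $m$, then $m_\ell=\int m\varphi_\ell\,dP$.

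Approximation bias enters through

$$
b(h):=\frac{h^s}{\max\{\tau,h\}} .
$$

**Theorem 2.** *Let Assumptions 1–4 hold, with $k\to\infty$, $k\log n=o(J)$, $\liminf N>0$, and $\sqrt N\,b(h)\to0$. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables.*

*(i) For every $d$, $\hat\sigma_\alpha^2-\sigma_\alpha^2=O_p(n^{-1/2})$ and*

$$
\sqrt N(\hat\sigma_{\alpha\psi}-\sigma_{\alpha\psi})\overset d\to\mathcal N\Big(0,\ \omega^2\sum_\ell (m_\ell^\alpha)^2/\kappa_\ell\Big).
$$

*(ii) If $N\to\infty$ and $S_k=o(N)$, then*

$$
\sqrt N(\hat\sigma_\psi^2-\sigma_\psi^2)\overset d\to\mathcal N\Big(0,\ 4\omega^2\sum_\ell m_\ell^2/\kappa_\ell\Big).
$$

*(iii) If $N\to\nu\in(0,\infty)$ and $d\le3$, then*

$$
\hat\sigma_\psi^2-\sigma_\psi^2\overset d\to\sum_{\ell=1}^\infty\left\{-\frac{2\omega m_\ell\,\xi_\ell}{\sqrt{\nu\kappa_\ell}}+\frac{\omega^2(\xi_\ell^2-1)}{\nu\kappa_\ell}\right\},
$$

*where the series converges in mean square.*

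*(iv) If $N\to\nu\in(0,\infty)$ and $d\ge4$, then $(\hat\sigma_\psi^2-\sigma_\psi^2)/s_n\overset d\to\mathcal N(0,1)$. Here $s_n$ depends only on the design and the error variances, and $s_n^2\asymp S_k\to\infty$ with probability tending to one.*

For $d\le3$, the condition $S_k=o(N)$ in part (ii) follows from $N\to\infty$. In parts (iii) and (iv), the bias condition holds whenever $s>1$.

The limit in part (iii) has mean zero and positive skewness, and it does not depend on how fast the basis grows. To interpret it, let $\Phi:=\sum_\ell\xi_\ell\varphi_\ell/\sqrt{\kappa_\ell}$ be the Gaussian free field of the input diffusion. The estimation error in $f$ behaves like $\omega\Phi/\sqrt N$ and passes into the firm effects with the opposite sign. The leave-out correction centers its square, which produces the integrated Wick square $\sum_\ell(\xi_\ell^2-1)/\kappa_\ell$.

**Example 1 (continued).** Suppose that $f$ is linear and that $m$ is affine with slope $\beta\ne0$. The variance in part (ii) is $\omega^2|\beta|^2/10$. The correctly specified estimator with linear controls has limiting variance $\omega^2|\beta|^2/12$. Leaving $f$ unrestricted therefore raises the variance by one fifth.

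## 5. Consistency and optimal rates

Let $\mathcal R$ be the minimax root mean squared error for $\sigma_\psi^2$, conditional on the inputs. The infimum is over all estimators, and the supremum is over all parameters and error laws allowed by Assumption 3. Define

$$
b_J:=\frac{J^{-s/d}}{\max\{\tau,J^{-1/d}\}},\qquad
\rho:=\begin{cases}1/2,&d\le4s+4,\\[2pt] \dfrac{4s}{4s+d-4},&d>4s+4.\end{cases}
$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $s>0$ and $d\ge1$, with probability tending to one,*

$$
c\min\Big\{1,\ N^{-\rho}+\frac{b_J}{\log J}\Big\}\le\mathcal R\le C\min\Big\{1,\ N^{-\rho}+b_J(\log J)^{s/d}\Big\}.
$$

The upper bound uses two knot spacings. Take a fine spacing $h\asymp(\log J/J)^{1/d}$ with $k\log J\le c_0J$, and a second spacing $a$ with $a^{2s}\asymp N^{-\rho}$. Split the stayers of each firm as evenly as possible into two halves, in the spirit of the double cross-fitting of Newey and Robins (2018). On half $q$, fit $\hat f_q\in\mathcal G_h$ by least squares in first differences, normalized so that $\sum_j\pi_j\hat f_q(z_{j1})=0$.

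Let $y'A_0y$ be the KSS estimator of firm variance without controls, with $A_0$ symmetric. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_n$-projection on $\mathcal G_a$, and write $[u]\in\mathbb R^n$ for the values of $u$ at the observed inputs. The estimator is

$$
\tilde\sigma_\psi^2:=(y-[\hat f_1])'A_0(y-[\hat f_2])-\big\langle(I-\Pi)\hat f_1,(I-\Pi)\hat f_2\big\rangle_n .
$$

If $N<1$ or $b(h)\ge1$, we report zero instead. The last term removes the square of the high-frequency part of the fit, whose true value is small.

Theorem 3 has three consequences.

*Consistency.* If $s>1$, uniformly consistent estimation is possible exactly when $N\to\infty$. If $s<1$ and $\tau\le J^{-s/d}/\log J$, it is impossible however many workers are observed.

*Firms and workers.* The term $b_J$ does not involve $n$. Its lower bound comes from two parameter values that generate the same wage distribution, so it is an identification limit at the realized inputs.

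*Smoothness.* Let $n\asymp J$ and $\tau=n^{-x}$ with $0\le x<1/2$. The rate $N^{-1/2}$ is attainable when $s>s^*$ and unattainable when $s<s^*$, where

$$
s^*=\max\Big\{\min\Big\{\frac d2,\ 1+d\Big(\frac12-x\Big)\Big\},\ \frac d4-1\Big\}.
$$

This threshold is at most half of the one in the sufficient condition $s>d$ of DKZ.

## 6. Conclusions

In this model, persistent firm inputs reduce the effective sample size for firm variance and sorting from $n$ to $n\tau^2$. With at most three inputs and negligible approximation bias, a flexible control function causes no further loss in rate. From four inputs on, the noise grows with the basis, at first logarithmically. This offers one reason why large bases need not destabilize estimates of firm variance.

The results concern two periods, firm-level inputs with reversible dynamics, independent errors, and a well-connected network. The application in DKZ also involves age, worker groups, a longer panel, and match-level dependence, which our theorems do not cover. We have not constructed feasible confidence intervals or closed the logarithmic gap in Theorem 3.

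## Appendix A. Proofs

We start with the cited tools and two lemmas on the design, and then prove Theorems 1–3 in order.

*Cited results.* For a square matrix $A$, let $U(A):=\sum_{i\ne i'}A_{ii'}e_ie_{i'}$. Under Assumption 3, $U(A)$ has conditional mean zero and variance at most $C\|A\|_F^2$. We use four published results.

- **(R1)** For $f\in\mathcal H^s$ there is $f_h\in\mathcal G_h$ with $\sup|f-f_h|\le Ch^s$. If $s\ge1$, then $f-f_h$ also has Lipschitz constant at most $Ch^{s-1}$ (quasi-interpolation; Schumaker 2007, ch. 12).
- **(R2)** Let independent positive semi-definite $p\times p$ matrices have norms at most $\epsilon$ and expected sum $I$. Their sum has all eigenvalues in $[1/2,3/2]$ with probability at least $1-2pe^{-1/(10\epsilon)}$ (Tropp 2012).
- **(R3)** Independent mean-zero Hilbert-space vectors with $\|Y_j\|\le c_j$ satisfy $\Pr(\|\sum_jY_j\|>t)\le2\exp(-t^2/(2\sum_jc_j^2))$ (Pinelis 1994).
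- **(R4)** Under Assumption 3, if $A$ is symmetric with zero diagonal and $\operatorname{trace}(A^4)/\operatorname{var}[U(A)]^2\to0$, then $U(A)/\operatorname{var}[U(A)]^{1/2}\overset d\to\mathcal N(0,1)$ (de Jong 1987; KSS, Appendix B; restated as Lemma 3 in DKZ).

By scaling, a polynomial $u$ of bounded degree on a cube $Q$ of side $h$ obeys the inverse inequality

$$
\sup_Q(|u|+h|\nabla u|)\le Ch^{-d/2}\|u\|_{L^2(Q)}.
$$

*Notation.* Define

$$
\delta_ju:=u(z_{j2})-u(z_{j1}),\quad \mathcal E(u,v):=\mathbb E[\delta_ju\,\delta_jv],\quad V(u):=\min_{t\in\mathbb R}\int(u-t)^2,\quad \Delta u:=\sum_j\mathbf 1_{j2}\,\delta_ju,
$$

and $\mathcal E(u):=\mathcal E(u,u)$. Symmetry of $q$ gives $\mathbb E[\delta_ju]=0$. The vector $[u]-\Delta u$ is the firm-level variable $u(z_{j1})$ and lies in the column space of $X$.

The contrasts between the two observations of each stayer are orthogonal to one another and to $X$. Hence $\|M_X\Delta u\|^2$ is at least half the sum of $(\delta_ju)^2$ over stayers. Assumption 1(i) then gives, for every function $u$,

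$$
\|\Delta u\|^2\asymp\|M_X\Delta u\|^2\asymp n\sum_j\pi_j(\delta_ju)^2. \tag{A1}
$$

The same argument gives $\|v_j\|^2\asymp n_j$ and $w\asymp n$.

**Lemma 1.** *Under Assumption 2:*

*(i) For any cube $Q\subset[0,1]^d$ of side $a\ge\tau$, with $u_Q$ the average of $u$ on $Q$,*

$$
\int_Q(u-u_Q)^2\le C(a/\tau)^2\iint_{Q\times Q}(u(z)-u(z'))^2q(z,z')\,dz\,dz'.
$$

*In particular, $V(u)\le C\mathcal E(u)/\tau^2$.*

*(ii) For $u\in\mathcal G_a$, $\mathcal E(u)\le C\min\{1,\tau^2/a^2\}V(u)$.*

*(iii) For $u\in\mathcal G_h$ and $|z-z'|_\infty\le\tau$, $(u(z)-u(z'))^2\le Ck\,\mathcal E(u)$.*

*Proof.* Part (i) is a nonlocal Poincaré inequality of the type in Ponce (2004), and we prove it by chaining. Its left side equals $(2a^d)^{-1}\iint_{Q\times Q}(u(x)-u(x'))^2$. Let $p=\lceil a/\tau\rceil$ and $x_i=x+(i/p)(x'-x)$. Then

$$
(u(x)-u(x'))^2\le p\sum_{i<p}(u(x_i)-u(x_{i+1}))^2.
$$

The map $(x,x')\mapsto(x_i,x_{i+1})$ has Jacobian $p^{-d}$, and its image consists of pairs in $Q\times Q$ at distance at most $\tau$. The left side is therefore at most $p^{d+2}a^{-d}$ times the unweighted integral over such pairs. Now use $p\le2a/\tau$ and $q\ge c\tau^{-d}$.

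For (ii), bounded marginals give $\mathcal E(u)\le CV(u)$. Next, $\int(u(z+t)-u(z))^2dz\le|t|^2\int|\nabla u|^2$, where the first integral runs over $z$ with both points in the cube. Averaging over $|t|_\infty\le\tau$ gives $\mathcal E(u)\le C\tau^2\int|\nabla u|^2$. The inverse inequality bounds $\int|\nabla u|^2$ by $Ca^{-2}V(u)$.

For (iii), take a cube $Q$ made of mesh cells that contains both points and has side $a\in[\max\{\tau,h\},3\max\{\tau,h\}]$. By the inverse inequality and (i),

$$
|u(z)-u(z')|\le C\min\{1,\tau/h\}\,h^{-d/2}(a/\tau)\,\mathcal E(u)^{1/2}\le Ch^{-d/2}\mathcal E(u)^{1/2}.\qquad\square
$$

Let $K$ be the orthogonal projection on $M_X\Delta\mathcal G_h$, so that $M=M_X-K$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $k\log J\le c_0J$ for a small enough $c_0$. With probability tending to one,*

$$
\sum_j\pi_ju(z_{j1})^2\asymp\int u^2\quad\text{and}\quad\sum_j\pi_j(\delta_ju)^2\asymp\mathcal E(u). \tag{A2}
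$$

*The first relation holds for all piecewise polynomials of the spline degree on the $h$-mesh, and the second for all $u\in\mathcal G_h$. Moreover, $\max_iK_{ii}=O_p(k\log n/J)$.*

*Proof.* Write each empirical form in a basis that is orthonormal for its expectation, working modulo constants for the second. Each summand has norm at most $Ck/J$, by $\pi_j\le C/J$, the inverse inequality, and Lemma 1(iii). Then (R2) gives (A2).

View $\delta_j$ as a linear functional on $\mathcal G_h$, with the norm $\|\cdot\|_*$ dual to $\mathcal E^{1/2}$. These functionals are independent with mean zero, and $\|\delta_j\|_*^2\le Ck$. By (A1) and (A2),

$$
K_{ii}=\sup_{u\in\mathcal G_h}\frac{(M_X\Delta u)_i^2}{\|M_X\Delta u\|^2}\le\frac Cn\Big\|\sum_jv_{ji}\delta_j\Big\|_*^2 .
$$

Cauchy–Schwarz gives $\sum_jv_{ji}^2\le(\max_jn_j)\sum_{i'}M_{X,ii'}^2\le Cn/J$. Apply (R3) and a union bound over $i$. $\square$

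We work on the event (A2) from now on. There, $\|u\|_n^2\asymp V(u)$ and $\|M_X\Delta u\|^2\asymp n\mathcal E(u)$ on $\mathcal G_h$. By Lemma 1(i), $M_X\Delta u$ vanishes only for constant $u$. The network is connected by Assumption 1(iii), so the joint regression determines the effects up to constants.

*Representation of the estimated effects.* Maps from outcomes to effects carry the Euclidean norm on outcomes and $\|\cdot\|_n$ on effects, which are taken modulo constants. A prime denotes the adjoint.

Let $R_\psi y$ and $R_\alpha y$ be the least squares effects without controls. The fitted wage changes are the differences of $R_\psi y$, and their squares sum to at most $2\|y\|^2$. Assumption 1(iii) thus gives $\|R_\psi\|\le Cn^{-1/2}$. Since $R_\alpha y+R_\psi y=P_Xy$, also $\|R_\alpha\|\le Cn^{-1/2}$.

Let $Ty\in\mathcal G_h$ be the fitted control function, defined up to a constant by $M_X\Delta Ty=Ky$. Let $Ly$ be its vector of values at the first-period inputs. Then $L=LK$ and

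$$
\mathcal E(Ty)\le C\|y\|^2/n,\qquad\|\Delta T\|\le C,\qquad\|L\|\le CN^{-1/2}. \tag{A3}
$$

The joint estimates are the effects without controls applied to $y-[Ty]$. Hence $\hat\alpha=H_\alpha y$ and $\hat\psi=H_\psi y$, where

$$
H_\alpha=R_\alpha(I-\Delta T),\qquad H_\psi=H_0-L,\qquad H_0:=R_\psi(I-\Delta T).
$$

Both $H_\alpha$ and $H_0$ have norm at most $Cn^{-1/2}$.

*Proof of Theorem 1.* The nonzero eigenvalues $\mu_1\ge\dots\ge\mu_{k-1}$ of $L'L$ are those of $\|u\|_n^2$ relative to $\|M_X\Delta u\|^2$ on $\mathcal G_h$ modulo constants. They are comparable to those of $V(u)$ relative to $n\mathcal E(u)$.

For the upper bound, divide the cube into $p^d$ equal cubes, with $p=\min\{\lfloor\ell^{1/d}\rfloor,\lfloor1/\tau\rfloor\}$. Functions with the same average on all of them form a subspace of codimension at most $\ell-1$. Summing Lemma 1(i) over the cubes gives, on this subspace,

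$$
V(u)\le C(p\tau)^{-2}\mathcal E(u). \tag{A4}
$$

For the lower bound, take the largest spacing $a\ge h$ with $\dim\mathcal G_a>\ell$. Then $a\ge c\ell^{-1/d}$, and Lemma 1(ii) applies on $\mathcal G_a\subset\mathcal G_h$. The min–max principle yields

$$
\mu_\ell\asymp1/n+\ell^{-2/d}/N. \tag{A5}
$$

Because $R_\psi=R_\psi P_X$ and $T=TM_X$,

$$
H_\psi H_\psi'=R_\psi R_\psi'+(L+R_\psi\Delta T)(L+R_\psi\Delta T)'.
$$

By (A3), $(R_\psi\Delta T)(R_\psi\Delta T)'\preceq CR_\psi R_\psi'$. Therefore $H_\psi H_\psi'$ lies between two constant multiples of $R_\psi R_\psi'+LL'$. Since $B=H_\psi'H_\psi$, we obtain $c\mu_\ell\le\lambda_\ell\le C(\mu_\ell+1/n)$, with $\mu_\ell=0$ for $\ell\ge k$. $\square$

*Approximation error.* Let $r:=f-f_h$ and $b:=b(h)$. Whenever $b<1$,

$$
\sup|r|\le Cb,\qquad\max_j|\delta_jr|\le C\tau b,\qquad\|\Delta r\|\le C\sqrt N\,b. \tag{A6}
$$

If $\tau\ge h$, this follows from the uniform bound in (R1). If $\tau<h$, then $b<1$ forces $s>1$, and the Lipschitz bound controls $\delta_jr$.

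**Lemma 3.** *Let $F:=\|L'L\|_F$. Under the conditions of Theorem 2, $\hat\sigma_\alpha^2-\sigma_\alpha^2=O_p(n^{-1/2})$, and*

$$
\begin{aligned}
\hat\sigma_{\alpha\psi}-\sigma_{\alpha\psi}&=-\langle\alpha,Le\rangle_n+o_p(N^{-1/2}),\\
\hat\sigma_\psi^2-\sigma_\psi^2&=-2\langle\psi,Le\rangle_n+U(L'L)+o_p(N^{-1/2}+F).
\end{aligned}
$$

*Proof.* Write $y=\bar y+e$, where the conditional mean satisfies $|\bar y_i|\le3$. The joint regression fits the effects and $f_h$ exactly. Thus $M\bar y=M\Delta r$, $H_\alpha\bar y-\alpha=H_\alpha\Delta r$, and $H_\psi\bar y-\psi=r+H_\psi\Delta r$. By (A6),

$$
\|M\bar y\|=o(1),\qquad\|H_\alpha\bar y-\alpha\|_n=o(n^{-1/2}),\qquad\|H_\psi\bar y-\psi\|_n=o(N^{-1/2}). \tag{A7}
$$

For any of the three matrices $B$, let $\Lambda:=\operatorname{diag}(B_{ii}/M_{ii})$ and $D_B^2:=\sum_iB_{ii}^2$. Lemma 2 and Assumption 1(ii) keep $M_{ii}$ away from zero, so $\|\Lambda\|_F+\|\Lambda\bar y\|\le CD_B$. The correction is

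$$
y'\Lambda My=\sum_iB_{ii}e_i^2+\bar y'\Lambda M\bar y+\bar y'\Lambda Me+e'\Lambda M\bar y+U(\Lambda M).
$$

Each of the last four terms has conditional root mean square at most $CD_B$. The estimator therefore equals

$$
\bar y'B\bar y+2\bar y'Be+U(B)+O_p(D_B). \tag{A8}
$$

For worker variance, $B=H_\alpha'H_\alpha$ has $\|B\|_F\le Cn^{-1/2}$ and $\|B\bar y\|\le Cn^{-1/2}$. The claim follows from (A7) and (A8).

For the other components, note that $\|H_0\|_F\le C$ and $\|L\|_F^2\le Ck/N$. Since $\tau\to0$ and $k/n\to0$,

$$
n^{-1/2}(\|H_0\|_F+\|L\|_F)=o(N^{-1/2}).
$$

Up to a constant, this bounds $\|B\|_F$ for sorting and $\|B-L'L\|_F$ for firm variance. By (A7), $\bar y'B\bar y$ is within $o(N^{-1/2})$ of the target. The terms of $2\bar y'Be$ involving $H_\alpha e$ or $H_0e$ are $O_p(n^{-1/2})$, and (A7) reduces the rest to the stated linear terms.

It remains to bound the diagonal of $L'L$. If $A=KA$, Cauchy–Schwarz bounds $A_{ii}^2$ by $K_{ii}$ times the squared norm of column $i$ of $A$. Hence

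$$
\sum_iA_{ii}^2\le\max_iK_{ii}\,\|A\|_F^2=o_p(\|A\|_F^2). \tag{A9}
$$

Apply this with $A=L'L$. $\square$

**Lemma 4.** *Let the conditions of Theorem 2 hold, and let $\Pi_p$ be the $\langle\cdot,\cdot\rangle_n$-projection on the span of $\varphi_1,\dots,\varphi_p$.*

*(i) For fixed $p$, $(\sqrt N\langle\varphi_\ell,Le\rangle_n)_{\ell\le p}\overset d\to(\omega\xi_\ell/\sqrt{\kappa_\ell})_{\ell\le p}$. The conditional covariance matrix converges in probability to that of the limit.*

*(ii) For each $\epsilon>0$ and each large enough $p$, $\sqrt N\|(I-\Pi_p)L\|\le\epsilon$ with probability tending to one.*

*(iii) $\kappa_\ell\ge c\ell^{2/d}$.*

*Proof.* (i) Constants in this part may depend on $\ell$. Consider functions $u$ with $\mathcal E(u)\le C\tau^2$, which have bounded variance by Lemma 1(i). Symmetry and Assumption 4(i) give, uniformly over such $u$,

$$
\mathcal E(\varphi_\ell,u)/\tau^2=\kappa_\ell\operatorname{cov}_P(\varphi_\ell,u)+o(1). \tag{A10}
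$$

Let $\Omega_{jj'}:=v_j'v_{j'}$. Then $\operatorname{trace}\Omega=w$ and $0\preceq\Omega\preceq\operatorname{diag}(n_j)$, so $\|\Omega\|_F^2\le Cn^2/J$. We have

$$
(M_X\Delta\varphi_\ell)'M_X\Delta u=\sum_{j,j'}\Omega_{jj'}\,\delta_j\varphi_\ell\,\delta_{j'}u .
$$

The increments have mean zero and are independent across firms, and $|\delta_j\varphi_\ell|\le C\tau$. This sum therefore has mean $w\mathcal E(\varphi_\ell,u)$ and variance at most $C\tau^4n^2/J$. It follows that, for each fixed $u$,

$$
\frac{(M_X\Delta\varphi_\ell)'M_X\Delta u}{w\tau^2}-\frac{\mathcal E(\varphi_\ell,u)}{\tau^2} \tag{A11}
$$

has mean square at most $C/J$. So does $\langle\varphi_\ell,u\rangle_n-\operatorname{cov}_P(\varphi_\ell,u)$, since $\sum_j\pi_j^2\le C/J$. Both errors are linear in $u$. Summing their squares over an $(\mathcal E/\tau^2)$-orthonormal basis shows that they are $O_p(\sqrt{k/J})$ uniformly over $u\in\mathcal G_h$ with $\mathcal E(u)\le\tau^2$.

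Set $x_\ell:=M_X\Delta\varphi_\ell/(w\tau^2\kappa_\ell)$. Together with (A10), these bounds give

$$
\langle\varphi_\ell,u\rangle_n-x_\ell'M_X\Delta u=o_p(1)\,\mathcal E(u)^{1/2}/\tau\quad\text{uniformly on }\mathcal G_h.
$$

Taking $u=Ty$ for arbitrary $y$ and using (A3), we get $\|L'\varphi_\ell-Kx_\ell\|=o_p(N^{-1/2})$. Applying (R1) to $\varphi_\ell$ with smoothness two gives $\|x_\ell-Kx_\ell\|\le ChN^{-1/2}$. Thus $\|L'\varphi_\ell-x_\ell\|=o_p(N^{-1/2})$.

Repeat the calculation for (A11) with $\sum_iv_{ji}v_{j'i}\sigma_i^2$ in place of $\Omega_{jj'}$. By Assumption 4(ii),

$$
N\sum_ix_{\ell i}x_{\ell'i}\sigma_i^2\overset p\to\omega^2\,\mathbf 1\{\ell=\ell'\}/\kappa_\ell .
$$

Finally, $|(L'\varphi_\ell)_i|\le K_{ii}^{1/2}\|L'\varphi_\ell\|$. Lyapunov's theorem, applied conditionally on the inputs, proves (i).

(ii) Fix a dyadic $a$, which eventually exceeds $\tau$ and $h$. Let $u\in\mathcal G_h$ have $\int u=0$ and $\mathcal E(u)\le\tau^2$. Let $u_a$ be the step function of its averages on the $a$-mesh. Lemma 1(i) and (A2) give $\|u-u_a\|_n\le Ca$ and $\int u_a^2\le C$.

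These step functions form a bounded subset of a fixed finite-dimensional space. For large $p$, all of them lie within $a$ of the span of $1,\varphi_1,\dots,\varphi_p$ in $L^2(P)$. By the law of large numbers, they lie within $2a$ of it in $\|\cdot\|_n$ with probability tending to one. Then (A3) gives $\sqrt N\|(I-\Pi_p)L\|\le Ca$.

(iii) The span of $\varphi_1,\dots,\varphi_\ell$ contains a nonzero $u$ with equal averages on $\lfloor\ell^{1/d}\rfloor^d$ equal cubes. By (A4) and (A10), $\operatorname{var}_P(u)\le C\ell^{-2/d}\kappa_\ell\operatorname{var}_P(u)$. $\square$

*Proof of Theorem 2.* The sample Gram matrix of $\varphi_1,\dots,\varphi_p$ tends to the identity, so Bessel's inequality gives $\sum_\ell m_\ell^2\le1$. Split $\sqrt N\langle\psi,Le\rangle_n$ using $\Pi_p$. Lemma 4(i) gives the limit of the projected part. By Lemma 4(ii), the remainder has conditional standard deviation at most $C\epsilon$. Letting $J\to\infty$ and then $p\to\infty$,

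$$
\sqrt N\langle\psi,Le\rangle_n\overset d\to\omega\sum_\ell m_\ell\xi_\ell/\sqrt{\kappa_\ell}. \tag{A12}
$$

The same holds for $\alpha$. With Lemma 3, this proves (i).

By (A5), $F^2\asymp S_k/N^2+k/n^2$. In part (ii), this gives $F=o(N^{-1/2})$. The term $U(L'L)$ is then negligible, and (A12) yields the result.

For (iii), write

$$
NU(L'L)=N\|\Pi_pLe\|_n^2-N\sum_i(L'\Pi_pL)_{ii}e_i^2+NU(L'(I-\Pi_p)L).
$$

The first term converges to $\omega^2\sum_{\ell\le p}\xi_\ell^2/\kappa_\ell$, jointly with the projected linear term. The subtracted sum has the same conditional mean as the first term, and its conditional variance vanishes by (A9). It therefore converges to $\omega^2\sum_{\ell\le p}1/\kappa_\ell$.

The matrix $L'(I-\Pi_p)L$ is dominated by both $L'L$ and $(\epsilon^2/N)I$. The conditional variance of the last term is thus at most

$$
C\sum_{\ell\ge1}\min\{\epsilon^4,\ell^{-4/d}\}+Ck\tau^4 .
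$$

Here $k\tau^4=kN^2/n^2\to0$, and the sum tends to zero with $\epsilon$ because $d\le3$. The limiting series converges in mean square by Lemma 4(iii). Letting $p\to\infty$ and applying Lemma 3 proves (iii).

For (iv), $F^2\asymp S_k\to\infty$. Let $A$ be $L'L$ with its diagonal removed, and let $s_n^2$ be the conditional variance of $U(A)$. By (A9), $s_n^2\asymp\|A\|_F^2\asymp F^2$. Since $\|A\|\le C$, we have $\operatorname{trace}(A^4)/s_n^4\le C/F^2\to0$, and (R4) applies. The other terms in Lemma 3 are $o_p(F)$. $\square$

*Calculation for Example 1.* The squared coefficient of $z$ on $\sqrt2\cos(\pi pz)$ is $8/(\pi p)^4$ for odd $p$ and zero for even $p>0$. Hence

$$
\sum_\ell m_\ell^2/\kappa_\ell=24|\beta|^2\pi^{-6}\sum_{p\text{ odd}}p^{-6}=|\beta|^2/40.
$$

With linear controls, Lemma 3 holds with the affine functions in place of $\mathcal G_h$ and $r=0$. The input increments have covariance $\tau^2(I/3+o(1))$. By the moment calculations in Lemma 4, $\sqrt N$ times the slope error tends to $\mathcal N(0,3\omega^2I)$. The sample covariance of $\psi$ with the inputs tends to $\beta/12$. The limiting variance is therefore $4\cdot3\omega^2|\beta|^2/144=\omega^2|\beta|^2/12$.

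*Proof of Theorem 3.* Throughout, $h$ and $a$ are the spacings of Section 5. Note that $b=b(h)\le Cb_J(\log J)^{s/d}$.

*Upper bound.* Since $\sigma_\psi^2\le1$, we may assume $N\ge1$ and $b<1$. With $B_0=R_\psi'R_\psi$ and $\Lambda_0=\operatorname{diag}(B_{0,ii}/M_{X,ii})$,

$$
A_0=B_0-\tfrac12(\Lambda_0M_X+M_X\Lambda_0).
$$

This matrix has zero diagonal and norm at most $C/n$. For $x$ and $\tilde x$ in the column space of $X$, $x'A_0\tilde x=\langle R_\psi x,R_\psi\tilde x\rangle_n$. The rows of $A_0$ for stayers vanish. Indeed, a stayer's wages do not affect $R_\psi y$, and $M_X$ links a stayer's two observations only to each other.

Let $T_q$ be the least squares map on half $q$, normalized like $\hat f_q$. Let $L_q$ give its values at the first-period inputs. Each half contains at least a third of each firm's stayers, so (A3) holds for $T_q$ and $L_q$. By (A4), the squared singular values of $L_q$ obey the upper bound in (A5).

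With $\bar f:=\sum_j\pi_jf(z_{j1})$, write

$$
\hat f_q=f-\bar f+\beta_q+u_q,\qquad u_q:=T_qe,
$$

where $\beta_q$ is the centered version of $T_q\Delta r-r$. Any centered function satisfies $\|[u]\|\le\sqrt n\|u\|_n+\|\Delta u\|$. By (A3) and (A6), $\|\beta_q\|_n\le Cb$ and $\|[\beta_q]\|\le C\sqrt n\,b$. Likewise, the map $e\mapsto[u_q]$ has norm at most $C/\tau$.

Now $y-[\hat f_q]=x_q+e-[u_q]$, where $x_q:=\alpha+\psi+\bar f-[\beta_q]$ is non-random and has norm at most $C\sqrt n$. Expanding the first term of $\tilde\sigma_\psi^2$ gives four kinds of terms:

1. The constant $x_1'A_0x_2$, which equals $\sigma_\psi^2+O(b)$.
2. Terms linear in $e$. Their coefficient vectors have norm at most $C\sqrt n/(n\tau)=CN^{-1/2}$.
3. The term $\langle u_1,u_2\rangle_n$, which comes from the firm-level parts of $[u_1]$ and $[u_2]$.
4. The terms $e'A_0e$ and $e'A_0[u_q]$, and the parts of $[u_1]'A_0[u_2]$ that contain some $\Delta u_q$. These quadratic forms have zero diagonal, because the movers and the two halves are disjoint. Their operator norms are at most $C/(n\tau)$, so their root mean squares are at most $CN^{-1/2}$.

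For the second term of $\tilde\sigma_\psi^2$, (R1) gives $\|(I-\Pi)(f+\beta_q)\|_n\le C(a^s+b)$. That term thus equals $\langle(I-\Pi)u_1,(I-\Pi)u_2\rangle_n$, up to an error with root mean square at most $C(a^{2s}+b+N^{-1/2})$.

Subtracting leaves $\langle\Pi u_1,\Pi u_2\rangle_n=U(L_1'\Pi L_2)$. With $k_a:=\dim\mathcal G_a$,

$$
\|L_1'\Pi L_2\|_F^2\le\|L_1'\Pi L_1\|_F\,\|L_2'\Pi L_2\|_F\le C(S_{k_a}/N^2+k/n^2).
$$

The root mean squared error is therefore at most $C(N^{-1/2}+b+a^{2s}+S_{k_a}^{1/2}/N)$. If $d\le4$, the last term is at most $C(1+\log N)^{1/2}/N$. If $d>4$, it is of order $N^{\rho(d-4)/(4s)-1}\le N^{-\rho}$. This proves the upper bound.

*A two-point bound.* For the lower bounds, take $\alpha=0$ and standard normal errors. We use the standard reduction to testing (Tsybakov 2009, ch. 2): if two priors give data laws at total variation distance at most $1/2$, then $\mathcal R$ is at least a constant times the separation of their target values.

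Suppose that $|u|\le1$, $\|u\|_n\ge c$, and $\epsilon\le1$, with $\epsilon u\in\mathcal H^s$ and $\epsilon\|\Delta u\|\le1$. Compare $(\psi,f)=(u,0)$ with $((1-\epsilon)u,\epsilon u)$. The mean vectors differ by $\epsilon\Delta u$, and the targets differ by at least $\epsilon\|u\|_n^2$. Hence

$$
\mathcal R\ge c\epsilon. \tag{A13}
$$

Let $u_0(z)$ be the first coordinate of $z$. By (A2), $\|u_0\|_n\ge c$, and $\|\Delta u_0\|^2\le N$. Thus $\mathcal R\ge c\min\{1,N^{-1/2}\}$.

*The identification term.* Put $\eta=c_1J^{-1/d}$. Link two firms if an input vector of one is within $4\eta$ of an input vector of the other. Given one firm's inputs, another firm is linked to it with probability at most $Cc_1^d/J$. By counting labeled trees and removing leaves one at a time, the probability that some component has at least $p$ firms is at most

$$
\binom Jp\,p^{p-2}(Cc_1^d/J)^{p-1}\le eJ(eCc_1^d)^{p-1}.
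$$

For small $c_1$, all components have at most $2\log J$ firms with probability tending to one. The inputs of each component $\mathcal C$ then have diameter at most $CD$, where $D:=\max\{\tau,\eta\}\log J$.

Let $\chi_{\mathcal C}$ be the indicator of the $\eta$-neighborhood of these inputs in $\mathbb R^d$, convolved with a smooth probability kernel of radius $\eta/2$. These functions have disjoint supports and equal one at their own inputs. Their derivatives of order $i$ are $O(\eta^{-i})$. Pick an input $z_{\mathcal C}$ and a sign $\zeta_{\mathcal C}$ for each component, and set

$$
u:=u_0+\sum_{\mathcal C}\chi_{\mathcal C}\cdot\big(u_0(z_{\mathcal C})+\zeta_{\mathcal C}D-u_0\big).
$$

This function is constant on the inputs of each component, so $\Delta u=0$. The derivatives of order $i$ of the sum are $O(D\eta^{-i})$. Therefore $\sup|u|\le C(1+D)$, and the Hölder norm of $u$ is at most $C(1+D\eta^{-s})$.

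Each component has weight $O(\log J/J)$. Averaging over independent signs gives

$$
\mathbb E_\zeta\|u\|_n^2\ge(\|u_0\|_n-CD)_+^2+D^2/2\ge c(1+D)^2 .
$$

Fix signs that attain this bound, and divide $u$ by $C(1+D)$. Then (A13) applies with $\epsilon=c\min\{1,\eta^s/D\}$. Thus $\mathcal R\ge c\min\{1,b_J/\log J\}$.

*The quadratic term.* It remains to show that $\mathcal R\ge ca^{2s}$ when $d>4s+4$ and $N\ge1$. In this case $N^2a^{4s+d-4}\asymp1$. If $a$ exceeds a fixed small constant, then $N$ is bounded and the first lower bound suffices. If $a<h$, then $a^{2s}\le h^{2s}\le Cb_J/\log J$ and the second suffices.

Otherwise, choose $p\asymp a^{-d}$ functions $\phi_1,\dots,\phi_p\in\mathcal G_a\subset\mathcal G_h$ with disjoint supports. Take each to be the difference of two disjointly supported interior B-splines, so that $\int\phi_\ell=0$ and $\int\phi_\ell^2\asymp a^d$. For small $c_2$ and any signs $\zeta$, the function $f_\zeta:=c_2a^s\sum_\ell\zeta_\ell\phi_\ell$ belongs to $\mathcal H^s$.

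Compare $(\psi,f)=(0,0)$ with the uniform mixture of $(-f_\zeta,f_\zeta)$. Under each alternative the mean of $y$ is $\Delta f_\zeta$, and (A2) gives $\sigma_\psi^2\ge cc_2^2a^{2s}$.

Let $\Gamma$ be the Gram matrix of the vectors $c_2a^s\Delta\phi_\ell$. By (A1), (A2), and Lemma 1(ii), $\|\Gamma\|\le Cc_2^2Na^{2s+d-2}$. Hence, for small $c_2$,

$$
\|\Gamma\|_F^2\le Cc_2^4N^2a^{4s+d-4}\le1/4.
$$

For independent sign vectors $\zeta$ and $\tilde\zeta$, the chi-squared divergence of the mixture from the null satisfies

$$
1+\chi^2=\mathbb E\exp(\zeta'\Gamma\tilde\zeta)\le\det(I-\Gamma^2)^{-1/2}\le\exp(\|\Gamma\|_F^2)\le e^{1/4}.
$$

The first inequality replaces each sign vector in turn by a standard normal vector, using $\cosh t\le e^{t^2/2}$. The total variation distance is below $1/2$, so $\mathcal R\ge ca^{2s}\asymp N^{-\rho}$. The three lower bounds together prove the theorem. $\square$
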